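\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ES}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inner}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normq}[1]{\|#1\|^2}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label={\rm(\alph*)}}

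\begin{document}

\title{Sharp ergodic rates for a relative-error inexact ADMM\\
with variable inertial parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alves and Geremia proved an ergodic $O(1/k)$ rate for a relative-error inexact inertial ADMM, assuming that the inertial parameter is constant. We study how far this assumption can be relaxed, for parameters in a range that contains theirs. For every nonconstant periodic sequence of inertial parameters, the worst-case ergodic residual has exact order $\sigma/\sqrt{k}+\sqrt{\log k}/k$, where $\sigma$ is the error tolerance. For such a sequence and $\sigma>0$, any prescribed rate faster than $1/\sqrt{k}$ fails on a single problem in $\R^6$. Over all sequences with total variation at most $V$, the exact order is $\min\{1+V,\sqrt{k}\}/k$. Reweighting the means restores the $O(1/k)$ rate for every sequence in the range.

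\medskip\noindent
2020 Mathematics Subject Classification: 90C25, 90C60, 47H05.

\medskip\noindent
Key words: ADMM, relative error, inertial algorithms, ergodic rates, lower bounds.
\end{abstract}

\section{Introduction}

This paper concerns the convex problem
\begin{equation}\label{eq:prob}
\minimize_{x\in\HH}\ f(x)+g(Lx).
\end{equation}
Here $L:\HH\to\GG$ is a linear map between finite-dimensional inner product spaces, and $f$ and $g$ are proper, closed and convex.

Averaging improves the guarantees of the alternating direction method of multipliers (ADMM) for \eqref{eq:prob}. The worst-case residual of the iterates has order $1/\sqrt{k}$~\cite{DY}, whereas that of their arithmetic means is $O(1/k)$~\cite{HY12,MS13}. Alves and Geremia~\cite{AG} obtained both upper bounds for a variant with inertial parameters $\alpha_k$ and a relative error in the second subproblem. Their convergence theorems and their pointwise bound allow $\alpha_k$ to vary. Their ergodic bound \cite[Theorem 5.4]{AG} requires it to be constant.

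We show that this restriction cannot simply be dropped, and we measure what is lost without it. For example, if $\alpha_k$ alternates between two distinct values, however close, and the error tolerance is positive, however small, then the worst-case ergodic residual is at least of order $1/\sqrt{k}$.

\head{Organization of the paper.}
Section~\ref{sec:mot} explains the question and places the results in the literature. Section~\ref{sec:alg} recalls the algorithm and collects basic estimates. Upper bounds are proved in Section~\ref{sec:up} and matching lower bounds in Section~\ref{sec:low}, whose main results are Theorems~\ref{th:var} and~\ref{th:per}. Section~\ref{sec:fixed} constructs a single problem with slow ergodic convergence. Appendix~\ref{sec:app} analyzes a scalar recurrence used in all the examples.

\section{Motivation, related works and contributions}\label{sec:mot}

\noindent{\bf Motivation.}
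In the standard ADMM, each constraint violation is proportional to an increment of the multiplier $z_j$. The violations therefore telescope, and their mean is $O(1/k)$. With inertia, summation by parts leaves the additional term
\begin{equation}\label{eq:extra}
\sum_{j=1}^{k-1}(\alpha_{j+1}-\alpha_j)z_j .
\end{equation}
The question is how strongly the multipliers of a convergent run can oscillate in step with the inertial parameters. Variable parameters are common. Alternated inertia~\cite{IH,MP} and inertia restarted at fixed intervals are periodic, and the experiments in~\cite{AG} use an adaptive rule. For a sequence $\ba=(\alpha_j)_{j\ge0}$, we put
\[
V_k:=\sum_{j=1}^{k-1}|\alpha_{j+1}-\alpha_j| .
\]

\head{The extended-solution set.}
We keep the two standing assumptions of~\cite{AG}: the chain rule $\partial(f^*\circ-L^*)=-L\circ\partial f^*\circ-L^*$ holds, and
\[
\ES:=\{(z,w)\in\GG^2 \mid -w\in\partial(f^*\circ-L^*)(z),\ w\in\partial g^*(z)\}
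\]
is nonempty. In all our examples, $L=I$ and the origin minimizes both $f$ and $g$. Both assumptions then hold, and $(0,0)\in\ES$.

\head{Main contributions.}
Let $E_k(\ba,\sigma)$ be the worst-case ergodic residual at iteration $k$ with tolerance $\sigma$, divided by the initial distance to $\ES$ (Definition~\ref{def:E}). Let the $\alpha_j$ lie in $[0,\alpha]$, where $\alpha>0$ and the relaxation parameter $\tau$ satisfy Assumption~C below. This assumption is weaker than the one behind the rates in~\cite{AG}. We prove the following.
\begin{itemize}
\item[(i)] For \emph{every} nonconstant periodic $\ba$,
\[
E_k(\ba,\sigma)\asymp \frac{\sigma}{\sqrt k}+\frac{\sqrt{\log k}}{k},
\]
with constants that depend on $\ba$ but not on $k$ or $\sigma$ (Theorem~\ref{th:per}). Thus the $O(1/k)$ rate is lost even with exact subproblems, and errors turn a logarithmic loss into a polynomial one.
\item[(ii)] The supremum of $E_k(\ba,\sigma)$ over the sequences with $V_k\le V$ has order $\min\{1+V,\sqrt k\}/k$. Exact runs in the plane attain this order (Theorem~\ref{th:var}).
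\item[(iii)] Along each run, the ergodic residual is $o(1/\sqrt k)$. For $\sigma>0$ and nonconstant periodic $\ba$, this cannot be improved, even in $\R^6$ and with problem-dependent constants (Theorem~\ref{th:fixed}).
\item[(iv)] Suitably weighted means, which can be updated online, have rate $O(1/k)$ for every $\ba$ (Theorem~\ref{th:up}).
\end{itemize}
Our lower bounds hold for the constraint violation alone. They use errors chosen adversarially within the error criterion, so they make no claim about a particular inner solver. We do not determine the order of $E_k(\ba,\sigma)$ for every individual nonperiodic sequence.

\head{Related works.}
The closest results are \cite[Theorem 5.4]{AG} and its precursor for the inertial hybrid proximal extragradient method~\cite{AM}. Chambolle and Pock~\cite{CP} proved an ergodic gap bound for an exact primal-dual method with nondecreasing inertia. We know of no earlier lower bound on the effect of variable inertia on ergodic rates. Chen et al.~\cite{CSYZZ} showed that ADMM has no $O(1/k)$ bound for the ergodic KKT residual. That is a different quantity: the residual studied here is $O(1/k)$ when there is no inertia.

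Several tools come from earlier work. Slow rotations are standard hard instances for pointwise rates~\cite{DY,GY}, and Poon and Liang~\cite{PL} used spirals to explain failures of inertial acceleration. Building a convex function from first-order data is the interpolation technique of~\cite{THG}. Our weights are truncations of the sequences with which Attouch and Cabot~\cite{AC} extended the convergence analysis of~\cite{AA}. Lemma~\ref{lm:tv} adapts the monotonicity of the ADMM residual~\cite{HY15}. What is new in the examples behind (i) and (iii) is the role of the rotations. They create room, in the error criterion or in the convexity inequalities, for an extra coordinate that makes all terms of \eqref{eq:extra} have the same sign.

\head{General notation.}
Product spaces carry the usual product norm. For any sequence $(\xi_j)_{j\ge-1}$, we write $\wh\xi_j:=\xi_j+\alpha_j(\xi_j-\xi_{j-1})$. We put $\Pi_{ij}:=\alpha_{i+1}\cdots\alpha_j$ for $0\le i<j$, and $\Pi_{jj}:=1$. We identify $\R^2$ with $\CC$, with imaginary unit $\ii$ and $\inner{a}{b}=\re(a\overline b)$. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

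\section{The algorithm and some preliminary results}\label{sec:alg}

The method under study is the following.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
{\bf Algorithm 1. The inexact inertial ADMM of \cite{AG}, with unit penalty}
\begin{itemize}
\item[(0)] Fix $\alpha,\sigma\in[0,1)$, $\tau\in(0,1)$ and $(z_{-1},y_{-1})=(z_0,y_0)\in\GG^2$. For $k=0,1,\dots$:
\item[(1)] Take $\alpha_k\in[0,\alpha]$ and form $\wh z_k$ and $\wh y_k$.
\item[(2)] Find $x_k\in\argmin_x\{f(x)+\inner{\wh z_k}{Lx}+\frac12\normq{Lx-\wh y_k}\}$.
\item[(3)] Find $\wt y_k$, $\varepsilon_k\ge0$ and $v_k\in\partial_{\varepsilon_k}g(\wt y_k)$ for which $e_k:=v_k-\wh z_k+\wt y_k-Lx_k$ satisfies
\begin{equation}\label{eq:err}
\normq{e_k}+2\varepsilon_k\le\sigma^2\min\{\normq{Lx_k-\wh y_k},\normq{v_k-\wh z_k}\}.
\end{equation}
\item[(4)] Put $z_{k+1}=\wh z_k+\tau(Lx_k-\wt y_k)$ and $y_{k+1}=(1-\tau)\wh y_k+\tau(\wh z_k+Lx_k-v_k)$.
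\end{itemize}
\end{minipage}}

\medskip
A \emph{run} is any sequence generated in this way. It is \emph{exact} if all $e_k$ and $\varepsilon_k$ vanish, and an exact run is admissible for every $\sigma$. We set
\[
p_k:=(z_k,y_k),\qquad u_k:=Lx_k-\wh y_k,\qquad z'_k:=\wh z_k+u_k,\qquad
r_k:=(Lx_k-\wt y_k,\ z'_k-v_k).
\]
Steps 2--4 give (see \cite[Lemma 3.2]{AG})
\begin{equation}\label{eq:basic}
-Lx_k\in\partial(f^*\circ-L^*)(z'_k),\qquad \wt y_k\in\partial_{\varepsilon_k}g^*(v_k),\qquad
p_{k+1}=\wh p_k+\tau r_k .
\end{equation}
Let $p^*=(z^*,w^*)$ be a point of $\ES$ nearest to $p_0$, and let $d_0:=\norm{p_0-p^*}$.

Given weights $\lambda_0,\dots,\lambda_k\ge0$ with sum $1$, write $\xi^\lambda_k:=\sum_{j=0}^k\lambda_j\xi_j$ for a vector sequence $(\xi_j)$, and define the scalars
\[
\delta^\lambda_k:=\sum_{j=0}^k\lambda_j\inner{z'_j}{L(x^\lambda_k-x_j)},\qquad
\varepsilon^\lambda_k:=\sum_{j=0}^k\lambda_j\big(\varepsilon_j+\inner{\wt y_j}{v_j-v^\lambda_k}\big).
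\]
Averaging the subgradient inequalities in \eqref{eq:basic} shows that these scalars are nonnegative and that
\[
-Lx^\lambda_k\in\partial_{\delta^\lambda_k}(f^*\circ-L^*)(z'^{\lambda}_k),\qquad
\wt y^\lambda_k\in\partial_{\varepsilon^\lambda_k}g^*(v^\lambda_k).
\]
For uniform weights we use the superscript $a$. In this notation, \cite[Theorem 5.4]{AG} states that $\norm{r^a_k}=O(d_0/k)$ and $\delta^a_k+\varepsilon^a_k=O(d_0^2/k)$ if $\alpha_k\equiv\alpha$ and Assumption~B of that paper holds.

\begin{definition}[Worst-case ergodic residual]\label{def:E}
For fixed $\tau$, let $E_k(\ba,\sigma)$ be the supremum of $\norm{r^a_k}/d_0$ over all problems \eqref{eq:prob} satisfying the standing assumptions, in any finite dimension, and over all runs with inertial parameters $\ba$, tolerance $\sigma$ and $d_0>0$.
\end{definition}

Our upper bounds need one condition on the parameters.

\head{Assumption C:} $\displaystyle \kappa:=1-\tau-\frac{\tau\alpha(1+\alpha)}{(1-\alpha)^2}>0$.

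\medskip\noindent
Two remarks relate this setting to~\cite{AG}.
\begin{itemize}
\item[(i)] Assumption~B of~\cite{AG} requires $(\alpha_k)$ to be nondecreasing and implies $\alpha(1+\alpha)<\eta(1-\alpha)^2$, where $\eta=(1-\tau)(1-\sigma)^2/(4\tau)$. It therefore implies Assumption~C, which involves neither $\sigma$ nor monotonicity.
\item[(ii)] A penalty $\gamma>0$ is reduced to $1$ by dividing $f,g,z_k,v_k,e_k,\varepsilon_k$ by $\gamma$. Under this scaling, the ratio $\norm{r^a_k}/d_0$ equals the corresponding ratio in the weighted norm of~\cite{AG}.
\end{itemize}

\begin{lemma}\label{lm:sum}
Fix $k\ge1$ and define
\begin{equation}\label{eq:omega}
\omega_j:=\sum_{l=j}^k\Pi_{jl}\in\Big[1,\frac1{1-\alpha}\Big],\qquad j=0,\dots,k.
\end{equation}
Let $(\xi_j)$ be any sequence with $\xi_{-1}=\xi_0$. Then
\begin{enumerate}
\item $\xi_{j+1}-\xi_j=\sum_{i=0}^j\Pi_{ij}(\xi_{i+1}-\wh\xi_i)$ for all $j\ge0$;
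\item $\sum_{j=0}^k\omega_j(\xi_{j+1}-\wh\xi_j)=\xi_{k+1}-\xi_0$;
\item $\sum_{j=0}^k(\xi_{j+1}-\wh\xi_j)=\xi_{k+1}-\alpha_k\xi_k-(1-\alpha_1)\xi_0+\sum_{j=1}^{k-1}(\alpha_{j+1}-\alpha_j)\xi_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Iterating $\xi_{j+1}-\xi_j=(\xi_{j+1}-\wh\xi_j)+\alpha_j(\xi_j-\xi_{j-1})$ gives (a). Summing (a) over $j\le k$ gives (b). Item (c) is summation by parts.
\end{proof}

It is convenient to regard the solution as an iteration with index $*$, by setting $\wh p_*=p^*$, $z'_*=v_*=z^*$, $Lx_*=\wt y_*=w^*$, and letting $r_*,u_*,e_*,\varepsilon_*$ be zero. By \eqref{eq:basic} and the definition of $\ES$, any two indices $i,j$, including $*$, satisfy
\begin{equation}\label{eq:mu}
\mu_{ij}:=\varepsilon_i+\varepsilon_j+\inner{v_i-v_j}{\wt y_i-\wt y_j}-\inner{z'_i-z'_j}{Lx_i-Lx_j}\ge0 .
\end{equation}

\begin{lemma}\label{lm:id}
Every run has the following properties.
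\begin{enumerate}
\item If $(\wh p,r,u,e,z',Lx,v,\wt y)$ is a linear combination of the corresponding tuples with indices in $\{*,0,1,\dots\}$, then
\[
\normq{\wh p}-\normq{\wh p+r}=\normq u-\normq e+2\inner{v}{\wt y}-2\inner{z'}{Lx}.
\]
\item For $j\ge0$, $\ \normq{\wh p_j+r_j-p^*}\le\normq{\wh p_j-p^*}-(1-\sigma^2)\normq{u_j}-2\mu_{j*}$.
\item For $j\ge1$, with $\Delta_j:=r_j-r_{j-1}$ and $\chi_j:=2\sigma^2(\normq{u_j}+\normq{u_{j-1}})$,
\[
\normq{\Delta_j}+2\inner{\Delta_j}{\wh p_j-\wh p_{j-1}}\le\chi_j .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The linear relations
\[
\wh p=(z'-u,\,Lx-u),\qquad \wh p+r=(v-e,\,\wt y-e),\qquad z'+Lx-u=v+\wt y-e
\]
hold at each index, hence for linear combinations. Apply the identity
\[
\normq{a-c}+\normq{b-c}+2\inner ab=\normq{a+b-c}+\normq c
\]
to $(z',Lx,u)$ and to $(v,\wt y,e)$, and subtract.

(b) Apply (a) to the difference of the tuples $j$ and $*$, and use \eqref{eq:err}.

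(c) Apply (a) to the difference of the tuples $j$ and $j-1$. By \eqref{eq:mu}, the left-hand side of (c) is at most $\normq{e_j-e_{j-1}}+2\varepsilon_j+2\varepsilon_{j-1}$. By \eqref{eq:err}, this is at most $\chi_j$.
\end{proof}

\begin{lemma}\label{lm:stab}
Under Assumption C, for every $k\ge0$ and with $\omega_j$ as in \eqref{eq:omega},
\[
\normq{p_{k+1}-p^*}+\tau\sum_{j=0}^k\omega_j\Big(\kappa\normq{r_j}+(1-\sigma^2)\normq{u_j}+2\mu_{j*}\Big)\le d_0^2 .
\]
\end{lemma}
\begin{proof}
Let $h_j:=\normq{p_j-p^*}$, so that $\normq{\wh p_j-p^*}=\wh h_j+\alpha_j(1+\alpha_j)\normq{p_j-p_{j-1}}$. Since $p_{j+1}=(1-\tau)\wh p_j+\tau(\wh p_j+r_j)$, Lemma~\ref{lm:id}(b) gives
\begin{equation}\label{eq:h}
h_{j+1}-\wh h_j+\tau\Big((1-\tau)\normq{r_j}+(1-\sigma^2)\normq{u_j}+2\mu_{j*}\Big)
\le(1+\alpha)\alpha_j\normq{p_j-p_{j-1}} .
\end{equation}
Lemma~\ref{lm:sum}(a) and the Cauchy--Schwarz inequality yield
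\[
\alpha_j\normq{p_j-p_{j-1}}\le\frac{\tau^2}{1-\alpha}\sum_{i<j}\Pi_{ij}\normq{r_i}.
\]
The bound $\omega_i\le1/(1-\alpha)$ is equivalent to $\omega_i-1\le\alpha\omega_i$. Using both forms, we get
\[
\sum_{j=0}^k\omega_j\alpha_j\normq{p_j-p_{j-1}}
\le\frac{\tau^2}{(1-\alpha)^2}\sum_{i=0}^k(\omega_i-1)\normq{r_i}
\le\frac{\tau^2\alpha}{(1-\alpha)^2}\sum_{i=0}^k\omega_i\normq{r_i}.
\]
Now multiply \eqref{eq:h} by $\omega_j$, sum, and apply Lemma~\ref{lm:sum}(b), which is trivially true also for $k=0$.
\end{proof}

\section{Upper bounds for variable inertial parameters}\label{sec:up}

We first treat arbitrary inertial parameters. We then bound the variation of the residuals, which is what matters in the periodic case.

\begin{theorem}[Ergodic rates for arbitrary inertial parameters]\label{th:up}
Suppose that Assumption C holds. For every run and every $k\ge1$:
\begin{enumerate}
\item The means with weights $\lambda_j=\omega_j/\sum_{i=0}^k\omega_i$ satisfy
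\[
\norm{r^\lambda_k}\le\frac{2d_0}{\tau(k+1)},\qquad
\delta^\lambda_k+\varepsilon^\lambda_k\le\frac{7d_0^2}{\tau(1-\sigma^2)(k+1)} .
\]
\item The arithmetic means satisfy
\[
\norm{r^a_k}\le\frac{\min\{3+V_k,\sqrt{\tau(k+1)/\kappa}\,\}}{\tau(k+1)}\,d_0,\qquad
\delta^a_k+\varepsilon^a_k\le\frac{7d_0^2}{\tau(1-\alpha)^2(1-\sigma^2)(k+1)} .
\]
\end{enumerate}
Moreover, $\sqrt k\,\norm{r^a_k}\to0$ along every run.
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lm:stab}, $\norm{p_j-p^*}\le d_0$ for all $j$. Lemma~\ref{lm:sum}(b) gives $\tau\sum_j\omega_jr_j=p_{k+1}-p_0$, and $\sum_j\omega_j\ge k+1$. This proves the first bound.

For the second, expand the definitions and apply Lemma~\ref{lm:id}(a) to the weighted mean of the tuples minus the tuple $*$:
\begin{align*}
2(\delta^\lambda_k+\varepsilon^\lambda_k)
&=2\sum_j\lambda_j\mu_{j*}-2\inner{v^\lambda_k-z^*}{\wt y^\lambda_k-w^*}+2\inner{z'^{\lambda}_k-z^*}{Lx^\lambda_k-w^*}\\
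&\le\sum_j\lambda_j\big(2\mu_{j*}+\normq{u_j}\big)+2\norm{\wh p^{\,\lambda}_k+r^\lambda_k-p^*}\,\norm{r^\lambda_k}.
\end{align*}
By Lemma~\ref{lm:stab}, the last sum is at most $d_0^2/(\tau(1-\sigma^2)(k+1))$. By Lemma~\ref{lm:id}(b), $\norm{\wh p_j+r_j-p^*}\le\norm{\wh p_j-p^*}\le3d_0$, so the remaining term is at most $12d_0^2/(\tau(k+1))$.

(b) Lemma~\ref{lm:sum}(c) with $\xi_j=p_j-p^*$ gives $\tau\norm{\sum_{j\le k}r_j}\le(3+V_k)d_0$. Lemma~\ref{lm:stab} gives $\sum_{j\ge0}\normq{r_j}\le d_0^2/(\tau\kappa)$. The Cauchy--Schwarz inequality then yields the other bound on $\norm{r^a_k}$. Applied to the tails of the series, it also yields $\sqrt k\norm{r^a_k}\to0$.

Finally, for any weights, $\delta^\lambda_k+\varepsilon^\lambda_k=\frac12\sum_{i,j=0}^k\lambda_i\lambda_j\mu_{ij}$, and all terms are nonnegative. The weights in (a) satisfy $1/(k+1)\le\lambda_j/(1-\alpha)$. Hence the bound on $\delta^a_k+\varepsilon^a_k$ follows from (a).
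\end{proof}

\noindent{\bf Remark:}
A monotone sequence has $V_k\le\alpha$, so the ergodic rates of~\cite{AG} hold under their Assumption~B alone. The means in (a) do not require storing the history. Indeed, the sums $\Sigma_k=\sum_{j\le k}\omega_j\xi_j$ obey
\[
\Sigma_k=\Sigma_{k-1}+\alpha_k(\Sigma_{k-1}-\Sigma_{k-2})+\xi_k,\qquad \Sigma_{-1}=\Sigma_{-2}=0 .
\]

\begin{lemma}\label{lm:tv}
Under Assumption C, there is $C=C(\alpha,\tau)$ such that every run satisfies
\[
\sum_{j=1}^k\norm{r_j-r_{j-1}}\le C\big(\sqrt{\log k}+\sigma\sqrt k\,\big)d_0\qquad\forall k\ge2 .
\]
\end{lemma}
\begin{proof}
For $\sigma\ge1/2$, the claim follows from $\sum_j\normq{r_j}\le d_0^2/(\tau\kappa)$. Assume that $\sigma<1/2$.

Fix $j\ge1$. Put $m_l:=\sum_{i=0}^{l-1}\Pi_{ij}$ for $1\le l\le j+1$, and $m:=m_{j+1}\in[1,1/(1-\alpha)]$. Since $\Pi_{i-1,j}\le\alpha\Pi_{ij}$, we have $m_l\le\alpha m_{l+1}$, and so $m_l\le\alpha^{j+1-l}m$. By \eqref{eq:basic} and Lemma~\ref{lm:sum}(a),
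\[
\wh p_j-\wh p_{j-1}=\tau\Big(r_{j-1}+\sum_{i=0}^{j-1}\Pi_{ij}r_i\Big)
=\tau\Big(m\,r_{j-1}-\sum_{l=1}^{j-1}m_l\Delta_l\Big).
\]
Insert this in Lemma~\ref{lm:id}(c) and divide by $\tau m$. As $\normq{r_j}-\normq{r_{j-1}}=\normq{\Delta_j}+2\inner{\Delta_j}{r_{j-1}}$, we obtain
\begin{equation}\label{eq:mono}
\normq{r_j}-\normq{r_{j-1}}\le\Big(1-\frac{1-\alpha}\tau\Big)\normq{\Delta_j}
+\sum_{l=1}^{j-1}\alpha^{j+1-l}\big(\normq{\Delta_j}+\normq{\Delta_l}\big)+\frac{\chi_j}\tau .
\end{equation}
Let $b:=\alpha^2/(1-\alpha)$, $M_j:=\sum_{l=1}^j\alpha^{j-l}\normq{\Delta_l}$ and $\Phi_j:=\normq{r_j}+bM_j$. The sum in \eqref{eq:mono} is at most
\[
b\normq{\Delta_j}+\alpha^2M_{j-1}=2b\normq{\Delta_j}-b(M_j-M_{j-1}).
\]
Since $(1-\alpha)/\tau-1-2b=(1-\alpha)\kappa/\tau$, it follows that
\begin{equation}\label{eq:Phi}
(1-\alpha)\kappa\normq{\Delta_j}\le\tau(\Phi_{j-1}-\Phi_j)+\chi_j .
\end{equation}
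Multiply \eqref{eq:Phi} by $n_j:=\min\{j,\sigma^{-2}\}$, with $n_j=j$ if $\sigma=0$, and sum. Because $n_0=0$ and $0\le n_{j+1}-n_j\le1$,
\[
(1-\alpha)\kappa\sum_{j=1}^kn_j\normq{\Delta_j}\le\tau\sum_{j\ge0}\Phi_j+4\sum_{j\ge0}\normq{u_j}.
\]
We have $\sum_jM_j\le4(1-\alpha)^{-1}\sum_j\normq{r_j}$. By Lemma~\ref{lm:stab}, the right-hand side above is therefore at most $C'(\alpha,\tau)d_0^2$. The claim follows from the Cauchy--Schwarz inequality and $\sum_{j=1}^k1/n_j\le1+\log k+\sigma^2k$.
\end{proof}

\section{Lower bounds and sharp ergodic rates}\label{sec:low}

The constructions below work for all $\alpha\in[0,1)$ and $\tau\in(0,1)$. Assumption~C is needed only for the matching upper bounds. We always take $L=I$, so step 2 reads
\begin{equation}\label{eq:step2}
\wh y_j-\wh z_j-x_j\in\partial f(x_j).
\end{equation}
Any finite number of admissible iterations extends to a run by exact steps. Since $\tau(x_j-\wt y_j)=z_{j+1}-\wh z_j$, Lemma~\ref{lm:sum}(c) gives
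\begin{equation}\label{eq:feas}
\tau(k+1)(x^a_k-\wt y^a_k)=z_{k+1}-\alpha_kz_k-(1-\alpha_1)z_0+\sum_{j=1}^{k-1}(\alpha_{j+1}-\alpha_j)z_j .
\end{equation}
Note also that $\norm{r^a_k}\ge\norm{x^a_k-\wt y^a_k}$. We fix the constants
\begin{equation}\label{eq:const}
A:=\frac{1+\alpha}{1-\alpha},\qquad K:=\frac{54A^3}{\tau},\qquad \nu:=\sqrt{\frac{1+\alpha}2}.
\end{equation}

\begin{lemma}[A planar spiral]\label{lm:plane}
Let $0<s\le1/K$ and $G:=\ii s-Ks^2$.
\begin{enumerate}
\item The map $Jw:=\frac12\big(w+(1+2G)\overline w\big)$ is the proximal map of a positive definite quadratic form $q_s$ on $\CC$, and $q_s(Jw)\ge s^2|w|^2$.
\item Let $f=q_s$, and let $g$ be the indicator function of the real axis. Suppose that $\wh y_j\in\R$ and $\wh z_j\in\ii\R$, and write $P_j:=y_j+z_j$. Then an exact iteration gives
\[
x_j=J\big(\overline{\wh P_j}\big)=\wh y_j+G\wh P_j,\qquad
x_j-\wt y_j=v_j-\wh z_j=\ii\im(G\wh P_j).
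\]
Moreover, $y_{j+1}\in\R$, $z_{j+1}\in\ii\R$ and $P_{j+1}=(1+\tau G)\wh P_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $R:=|1+2G|$. Then $R^2=1-4Ks^2+4K^2s^4+4s^2\le1-8s^2$. The real-linear map $J$ is symmetric, with eigenvalues $(1\pm R)/2\in(0,1)$. So it is the proximal map of $q_s(x):=\frac12\inner{x}{(J^{-1}-I)x}$, and $q_s(Jw)=\frac12\inner{Jw}{w-Jw}=\frac18(1-R^2)|w|^2$.

(b) The formula for $x_j$ follows from \eqref{eq:step2} and $\wh y_j-\wh z_j=\overline{\wh P_j}$. Step 3 gives $\wt y_j=\re x_j$ and $v_j=\wh z_j+\ii\im x_j$. Hence $r_j=(\ii\im(G\wh P_j),\re(G\wh P_j))$, and \eqref{eq:basic} gives the rest.
\end{proof}

We call the exact run on this problem with $P_0=1$ the \emph{$s$-spiral}. By Lemma~\ref{lm:app}(a),
\begin{equation}\label{eq:amp}
0.96\le|\wh P_j|\le1\qquad\text{whenever } K^2s^2j\le1 .
\end{equation}

\begin{theorem}[Sharp dependence on the total variation]\label{th:var}
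Let $\alpha>0$. There is $c=c(\alpha,\tau)>0$ with the following properties.
\begin{enumerate}
\item $E_k(\ba,\sigma)\ge c/k$ for all $\ba$, $\sigma$ and $k\ge1$.
\item For all $k\ge2$ and $V\ge0$, there is an exact run in $\R^2$ with $\alpha_j\in\{0,\alpha\}$, $V_k\le V$, $0<d_0\le1$ and
\[
\norm{x^a_k-\wt y^a_k}\ge c\,\frac{\min\{1+V,\sqrt k\}}{k}.
\]
\end{enumerate}
Consequently, under Assumption C and with constants depending only on $\alpha$ and $\tau$,
\[
\sup\{E_k(\ba,\sigma)\mid \alpha_j\in[0,\alpha],\ V_k\le V\}\asymp\frac{\min\{1+V,\sqrt k\}}{k}.
\]
\end{theorem}
\begin{proof}
(a) Take the $s$-spiral with $s=1/(Kk)$. For $j\le k$, Lemma~\ref{lm:app}(b) gives $\arg\wh P_j\in[0,1/27]$. Also $\arg G\in[\pi/2,3\pi/4]$ and $|G|\ge s$. By \eqref{eq:amp}, $\im(G\wh P_j)\ge s/2$. Hence $|x^a_k-\wt y^a_k|\ge s/2$.

(b) Take $s=1/(K\sqrt k)$ and $n:=\lfloor\min\{V/\alpha,\ \tau s(k-1)/(2\pi)\}\rfloor$. Run the $s$-spiral with $\alpha_j=\alpha$ if $\re P_j>0$ and $\alpha_j=0$ otherwise, until the parameter has changed $n$ times. Keep it constant afterwards. This is well defined, because $P_j$ depends only on earlier parameters.

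We have $P_{j+1}=(1+\tau G)\wh P_j$ and $1-1/K\le|1+\tau G|\le1$. Thus $0.9\le|P_j|\le1$ for $j\le k+1$. The argument of $P_1$ lies in $(0,\pi/2)$. From then on, it increases at each step by an amount in $[\tau s/2,1/27]$, by Lemma~\ref{lm:app}(b). It grows by at least $n\pi$ between $j=1$ and $j=k$, so all $n$ changes occur by then, and $V_k=n\alpha\le V$.

If $\alpha_{j+1}-\alpha_j=-\alpha$, then $P_j$ is within an angle $1/27$ of the positive imaginary axis, so $\im P_j\ge1/2$. Likewise, $\alpha_{j+1}-\alpha_j=\alpha$ implies $\im P_j\le-1/2$. Since $z_j=\ii\im P_j$ and $z_0=0$, equation \eqref{eq:feas} yields
\[
\tau(k+1)|x^a_k-\wt y^a_k|\ge\frac{n\alpha}2-2\ge c'\min\{V,\sqrt k\}-3
\]
for some $c'=c'(\alpha,\tau)>0$. This proves (b) when $c'\min\{V,\sqrt k\}\ge6$. Otherwise, use the run from (a) with constant parameters.

The last assertion follows from (b) and Theorem~\ref{th:up}(b).
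\end{proof}

In this proof the inertial parameters were tuned to the problem. To handle a prescribed sequence, we add a coordinate whose multiplier we control. The next lemma controls it through the errors.

\begin{lemma}[Steering a coordinate by errors]\label{lm:steer}
Consider an exact run with $L=I$, and put $B_j:=\min\{\norm{u_j},\norm{v_j-\wh z_j}\}$. Let $(t_j)_{j\ge-1}$ be real numbers with $t_{-1}=t_0=0$ and
\[
4\max\{|t_{j-1}|,|t_j|,|t_{j+1}|\}\le\tau\sigma B_j\qquad\forall j\ge0 .
\]
Add one real coordinate on which $f$ and $g$ do not depend. Then the run extends to a run with tolerance $\sigma$ and $\varepsilon_j\equiv0$ in which the new coordinate of $(z_j,y_j)$ is $(t_j,0)$.
\end{lemma}
\begin{proof}
In the new coordinate, take $x_j=-\wh t_j$, $v_j=0$ and $\wt y_j=((1-\tau)\wh t_j-t_{j+1})/\tau$. Then \eqref{eq:step2} and the inclusion in step 3 hold, and step 4 returns $(t_{j+1},0)$. The error vanishes in the old coordinates and equals $\wt y_j$ in the new one, so $\norm{e_j}\le\sigma B_j$. Adding a coordinate cannot decrease either norm on the right of \eqref{eq:err}. Hence \eqref{eq:err} holds.
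\end{proof}

To keep both terms of the minimum away from zero, we use two copies of the planar problem, started at $1$ and at $\ii$. Their states are $P_j$ and $\ii P_j$. For this \emph{double spiral}, Lemma~\ref{lm:plane}(b) gives $\normq{u_j}=2|G\wh P_j|^2$ and $\normq{v_j-\wh z_j}=|G\wh P_j|^2$. Therefore
\begin{equation}\label{eq:budget}
B_j\ge s|\wh P_j| .
\end{equation}

\begin{proposition}[Lower bounds for a prescribed sequence]\label{pr:low}
There is $c=c(\alpha,\tau)>0$ such that the following hold for every sequence $\ba$ in $[0,\alpha]$, every $\sigma\in[0,1)$ and every $k\ge2$.
\begin{enumerate}
\item There are a problem in $\R^5$, with $f$ quadratic and $g$ the indicator function of a subspace, and a run with $\varepsilon_j\equiv0$ and $d_0>0$ such that
\[
\norm{x^a_k-\wt y^a_k}\ge c\,\frac{\sigma V_k}{k^{3/2}}\,d_0 .
\]
\item There are a problem in dimension $2\lceil\log_2(k+1)\rceil+3$, with $f$ polyhedral, and an exact run with $d_0>0$ such that
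\[
\norm{x^a_k-\wt y^a_k}\ge\frac{c\,d_0}{k\sqrt{\log k}}\sum_{j=1}^{k-1}\frac{|\alpha_{j+1}-\alpha_j|}{j} .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take the double spiral with $s=1/(K\sqrt k)$. By \eqref{eq:amp} and \eqref{eq:budget}, $B_j\ge s/2$ for $j\le k$. So Lemma~\ref{lm:steer} applies to
\[
t_j:=\frac{\tau\sigma s}8\sign(\alpha_{j+1}-\alpha_j)\quad(1\le j\le k-1),\qquad t_j:=0\quad\text{otherwise}.
\]
The last coordinate of \eqref{eq:feas} equals $\tau\sigma sV_k/8$, and $d_0\le\sqrt2$.

(b) We first prescribe the iterates and then construct $f$. Let $M:=\lceil\log_2(k+1)\rceil$ and $s^{(m)}:=2^{-m/2}/K$ for $0\le m\le M$. On $\CC^{M+1}\times\R$, with points $x=(x^0,\dots,x^M,x^\circ)$, define the indefinite quadratic form
\[
q(x):=\sum_{m=0}^Mq_{s^{(m)}}(x^m)-\tfrac12(x^\circ)^2 .
\]
Let $g(y):=\frac12(y^\circ)^2$ if $y^0,\dots,y^M$ are all real, and $g(y):=\infty$ otherwise.

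In the $m$-th complex coordinate, use the $s^{(m)}$-spiral. For the real coordinate, put $c_0:=\tau^2/(768K^2)$ and
\[
t_j:=\frac{c_0}j\sign(\alpha_{j+1}-\alpha_j)\quad(1\le j\le k-1),\qquad t_j:=0\quad\text{otherwise},
\]
and set
\[
z^\circ_j=y^\circ_j:=t_j,\qquad
\wt y^\circ_j=v^\circ_j:=\wh t_j+\frac{t_{j+1}-\wh t_j}\tau,\qquad
x^\circ_j:=2v^\circ_j-\wh t_j .
\]
Substitution shows that steps 3 and 4 hold with $e_j=0$ and $\varepsilon_j=0$, and that $\wh y_j-\wh z_j-x_j=\nabla q(x_j)$. By \eqref{eq:step2}, it remains to find a convex $f$ with $\nabla q(x_j)\in\partial f(x_j)$ for $j\in\{0,\dots,k,*\}$, where $x_*:=0$.

We claim that $q(x_l-x_j)\ge0$ for all such indices. We may assume that $0\le j\le k$, and that $l>j$ or $l=*$. Choose $m\le M$ with $j+1\le2^m<2(j+1)$, and write $s=s^{(m)}$. By \eqref{eq:amp} and Lemma~\ref{lm:app}(c), the $s$-spiral satisfies $|\wh P_l-\wh P_j|\ge\tau s/8$, where $\wh P_*:=0$. Lemma~\ref{lm:plane}(a) then gives
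\[
q_s(x^m_l-x^m_j)\ge\Big(\frac{\tau s^2}8\Big)^2\ge\Big(\frac{\tau}{16K^2(j+1)}\Big)^2 .
\]
On the other hand, for every $n\ge0$ the numbers $|t_{n-1}|,|t_n|,|t_{n+1}|$ are at most $3c_0/(n+1)$. Hence $|x^\circ_n|\le\frac2\tau(|t_{n+1}|+|\wh t_n|)\le24c_0/(\tau(n+1))$, and so
\[
|x^\circ_l-x^\circ_j|\le\frac{48c_0}{\tau(j+1)}=\frac{\tau}{16K^2(j+1)} .
\]
The other terms of $q$ are nonnegative, and the claim follows.

Now define
\[
f(x):=\max_{j\in\{0,\dots,k,*\}}\big\{q(x_j)+\inner{\nabla q(x_j)}{x-x_j}\big\}.
\]
The $j$-th affine function equals $q(x)-q(x-x_j)$. By the claim, the $l$-th one attains the maximum at $x_l$. Thus $\nabla q(x_l)\in\partial f(x_l)$, and in particular $0\in\partial f(0)$. The prescribed iterations $0,\dots,k$ therefore belong to an exact run with $d_0\le\sqrt{M+1}$. The last coordinate of \eqref{eq:feas} equals $c_0\sum_{j=1}^{k-1}|\alpha_{j+1}-\alpha_j|/j$, which proves (b).
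\end{proof}

\begin{theorem}[Sharp ergodic rate for periodic inertia]\label{th:per}
Suppose that Assumption C holds, and let $\ba$ be a nonconstant periodic sequence in $[0,\alpha]$. There are $c,C>0$, depending only on $\alpha$, $\tau$ and $\ba$, such that for all $\sigma\in[0,1)$ and $k\ge2$,
\[
c\Big(\frac\sigma{\sqrt k}+\frac{\sqrt{\log k}}k\Big)\le E_k(\ba,\sigma)\le
C\Big(\frac\sigma{\sqrt k}+\frac{\sqrt{\log k}}k\Big).
\]
\end{theorem}
\begin{proof}
For large $k$, periodicity gives $V_k\asymp k$ and $\sum_{j=1}^{k-1}|\alpha_{j+1}-\alpha_j|/j\asymp\log k$. The lower bound then follows from Proposition~\ref{pr:low}. Theorem~\ref{th:var}(a) covers the finitely many remaining values of $k$.

For the upper bound, let $\omega^\infty_j:=\sum_{l\ge j}\Pi_{jl}$. This sequence is periodic, with some mean $\overline\omega\ge1$. The weights \eqref{eq:omega} satisfy $0\le\omega^\infty_j-\omega_j\le\alpha^{k+1-j}/(1-\alpha)$. Hence the partial sums $W_j:=\sum_{i=0}^j(\omega_i-\overline\omega)$ are bounded uniformly in $k$ and $j\le k$. Lemma~\ref{lm:sum}(b) and summation by parts give
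\[
\overline\omega\sum_{j=0}^kr_j=\frac{p_{k+1}-p_0}\tau-W_kr_k+\sum_{j=1}^kW_{j-1}(r_j-r_{j-1}).
\]
The first two terms are $O(d_0)$ by Lemma~\ref{lm:stab}, and Lemma~\ref{lm:tv} bounds the third. Dividing by $\overline\omega(k+1)$ completes the proof.
\end{proof}

\noindent
The same arguments have three further consequences.
\begin{itemize}
\item[(i)] Under Assumption C and for fixed $\sigma>0$, we have $E_k(\ba,\sigma)\asymp1/\sqrt k$ whenever $\liminf V_k/k>0$. This covers almost every realization of nondegenerate i.i.d.\ inertial parameters.
\item[(ii)] For periodic $\ba$ and $\sigma>0$, positive periodic weights $(\lambda_j)$, normalized at each $k$, cannot beat the order $1/\sqrt k$ unless they are proportional to $(\omega^\infty_j)$. To see this, put $\lambda'_j:=\lambda_j-\alpha_{j+1}\lambda_{j+1}$. In the proof of Proposition~\ref{pr:low}(a), the last coordinate of $\tau\sum_{j\le k}\lambda_j(x_j-\wt y_j)$ is $\sum_{j=1}^{k-1}(\lambda'_{j-1}-\lambda'_j)t_j$. Choosing the signs of $t_j$ accordingly makes it of order $\sigma\sqrt k$, unless $(\lambda'_j)$ is constant. In that case $\lambda_j=\lambda'_0\,\omega^\infty_j$.
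\item[(iii)] The safeguard in Assumption~A of~\cite{AG} requires $\alpha_j\normq{p_j-p_{j-1}}\le\theta^j$ for some $\theta\in(0,1)$ and all large $j$. Then $\sum_j\alpha_j\norm{p_j-p_{j-1}}<\infty$, and $(p_j)$ converges by \cite[Theorem 4.4]{AG}. So $\norm{r^a_k}=O(1/k)$ along each such run. However, there is no uniform bound $Cd_0/k$. The run in Proposition~\ref{pr:low}(a), scaled down and continued by exact steps with $\alpha_j=0$ for $j>k$, satisfies the safeguard at every iteration.
\end{itemize}

\section{Slow ergodic convergence on a single problem}\label{sec:fixed}

The problems in Section~\ref{sec:low} depend on $k$. We now show that the rate $o(1/\sqrt k)$ in Theorem~\ref{th:up} is optimal for individual runs in a fixed dimension.

\begin{theorem}[A single problem in $\R^6$]\label{th:fixed}
Let $\sigma\in(0,1)$, and let $\ba$ be a sequence in $[0,\alpha]$ with $\limsup V_k/k>0$, for instance a nonconstant periodic one. For every positive sequence $\psi_k\to0$, there are a problem \eqref{eq:prob} with $\HH=\GG=\R^6$, $L=I$ and $(0,0)\in\ES$, and a run with $\varepsilon_j\equiv0$, such that
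\[
\norm{x^a_k-\wt y^a_k}\ge\frac{\psi_k}{\sqrt k}\qquad\text{for infinitely many }k .
\]
\end{theorem}
\begin{proof}
We slow a double spiral down in stages. Each change of speed may violate the convexity inequalities, and an auxiliary coordinate compensates for this.

\smallskip\noindent\emph{Step 1: the auxiliary coordinate.}
On $\R$, take $g=0$ and $\xi_j:=(j+4/\tau)^{-2}$, and set
\[
z_j=v_j=0,\qquad x_j=\wt y_j=\wh y_j-\xi_j,\qquad y_{j+1}=\wh y_j-\tau\xi_j .
\]
By Lemma~\ref{lm:sum}(a), the increments of $(y_j)$ are negative and summable. Choose $y_0$ so that $y_j\to0$. Since $\wh y_{j+1}\le y_{j+1}$ and $\xi_{j+1}\ge(1-\tau/2)\xi_j$, we have $x_j-x_{j+1}\ge\tau\xi_j/2$. Thus $x_j$ decreases to $0$.

Let $\varphi$ be the convex $C^1$ function that vanishes on $(-\infty,0]$ and has $\varphi'(x_j)=\xi_j$, with $\varphi'$ affine between consecutive points and constant beyond $x_0$. The sequences above form an exact run for $f=\varphi$. If one of $x,x'$ is at least $x_{T-1}$ and the other is at most $x_T$, then integration over $[x_T,x_{T-1}]$ gives
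\begin{equation}\label{eq:clock}
\varphi(x)-\varphi(x')-\varphi'(x')(x-x')\ge\tfrac12(x_{T-1}-x_T)(\xi_{T-1}-\xi_T)\ge c_1T^{-5}
\end{equation}
for all $T\ge1$, with $c_1=c_1(\tau)>0$.

\smallskip\noindent\emph{Step 2: a spiral with variable speed.}
Let $s_0=1/K$ and $\nu s_{j-1}\le s_j\le s_{j-1}$, and put $S_j:=\sum_{l<j}s_l^2$. Suppose that $S_j\to\infty$ and that
\begin{equation}\label{eq:switch}
8s_{j-1}e^{-S_j}\le c_1j^{-5}\qquad\text{whenever } s_j<s_{j-1}.
\end{equation}
On $\CC\times\CC\times\R$, let $g$ be the indicator function of $\R\times\R\times\R$, and let
\[
F_j(x):=q_{s_j}(x^1)+q_{s_j}(x^2)+\varphi(x^3).
\]
Perform exact iterations, using $F_j$ in place of $f$ at iteration $j$. Start from the double spiral in the first two coordinates and from Step 1 in the third. The planar states are $P_j$ and $\ii P_j$, with $P_j$ and $G_j$ as in Lemma~\ref{lm:app}. In particular, $|\wh P_j|\le e^{-S_j}$, so $x_j\to0$ and $\nabla F_j(x_j)\to0$.

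Let $\ell_j$ be the affine function tangent to $F_j$ at $x_j$. We claim that $\ell_j(x_l)\le F_l(x_l)$ for all $j,l$. If $s_j=s_l$, this is convexity. Otherwise, let $T$ be the first index after $\min\{j,l\}$ with $s_T<s_{T-1}$. Then $T\le\max\{j,l\}$. The first planar coordinate contributes to $F_l(x_l)-\ell_j(x_l)$ the amount
\[
q_{s_l}(x^1_l)+q_{s_j}(x^1_j)+\inner{\wh z^1_j+G_j\wh P_j}{\wh y^1_l+G_l\wh P_l}.
\]
Since $\inner{\wh z^1_j}{\wh y^1_l}=0$, this is at least
\[
-\big(|G_j|+|G_l|+|G_j||G_l|\big)|\wh P_j||\wh P_l|\ge-4s_{T-1}e^{-S_T}.
\]
The same bound holds for the second planar coordinate. By \eqref{eq:clock}, the third coordinate contributes at least $c_1T^{-5}$. The claim now follows from \eqref{eq:switch}.

The function $f:=\sup_j\ell_j$ is convex and finite, because the slopes are bounded and $\ell_j(0)\le0$. By the claim, $\nabla F_j(x_j)\in\partial f(x_j)$. Passing to the limit gives $0\in\partial f(0)$. So the iterations form an exact run for the fixed pair $(f,g)$ on $\R^5$. As in \eqref{eq:budget}, this run has $B_j\ge s_j|\wh P_j|$.

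\smallskip\noindent\emph{Step 3: choice of the speeds and the errors.}
Suppose that $s_0,\dots,s_n$ have been chosen, starting with $n=0$. Keep $s_j=s_n$ for $n<j<T$, where $T\ge n+2$ is so large that
\[
8e^{-S_T}\le c_1T^{-5}\qquad\text{and}\qquad\nu(1+1/T)^5\le1 .
\]
This is possible because $S_T$ grows linearly in $T$. For an integer $k>\max\{T,s_n^{-2}\}$ to be chosen below, set
\[
s_j:=\max\{\nu s_{j-1},1/\sqrt k\},\qquad T\le j\le k .
\]
If $s_j<s_{j-1}$ in this range, then $s_{j-1}=\nu^{j-T}s_n\le(T/j)^5$. Hence \eqref{eq:switch} holds.

Moreover, $S_k\le S_T+1+1/(1-\nu^2)$. By Lemma~\ref{lm:app}(a), there is $\delta>0$, \emph{independent of $k$}, such that $s_j|\wh P_j|\ge\delta/\sqrt k$ for all $j\le k$. Since $\limsup V_k/k>0$ and $\psi_k\to0$, we can choose $k$ so that
\begin{equation}\label{eq:choose}
\frac{\sigma\delta\,(V_k-V_T)}{4(k+1)}\ge\psi_k .
\end{equation}
Put $t_j:=\frac{\tau\sigma\delta}{4\sqrt k}\sign(\alpha_{j+1}-\alpha_j)$ for $T\le j\le k-1$. Then repeat the construction with $n:=k$. Set $t_j:=0$ outside these windows.

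The choice of the times $T$ forces $S_j\to\infty$, so Step 2 applies. Consecutive windows are separated by at least two zeros, so Lemma~\ref{lm:steer} applies as well and yields a run in $\R^6$. At the end $k$ of each stage, $t_k=t_{k+1}=0$, and every term $(\alpha_{j+1}-\alpha_j)t_j$ is nonnegative. The last coordinate of \eqref{eq:feas} is therefore at least $\tau\sigma\delta(V_k-V_T)/(4\sqrt k)$. Together with \eqref{eq:choose}, this proves the theorem.
\end{proof}

\appendix
\section{Auxiliary results}\label{sec:app}

The following lemma shows that a sufficiently damped slow rotation remains a spiral under arbitrary inertial parameters in $[0,\alpha]$.

\begin{lemma}\label{lm:app}
Let $A,K,\nu$ be as in \eqref{eq:const}. Suppose that $0<s_k\le1/K$ and $s_{k+1}\ge\nu s_k$ for all $k\ge0$. Put $G_k:=\ii s_k-Ks_k^2$ and $S_k:=\sum_{j<k}s_j^2$. Let $\alpha_k\in[0,\alpha]$, $P_{-1}=P_0=1$ and $P_{k+1}=(1+\tau G_k)\wh P_k$. Then
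\begin{enumerate}
\item $e^{-K^2S_k/27}\le|\wh P_k|\le e^{-S_k}$;
\item $\tau s_k/2\le\arg(\wh P_{k+1}/\wh P_k)\le2As_k\le Ks_k/27$;
\item if $s_k\equiv s$, then $|\wh P_l-\wh P_j|\ge\tau s|\wh P_j|/4$ for all $l>j\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
As long as $\wh P_k\ne0$, define $\rho_k:=\wh P_{k+1}/\wh P_k$ and $\zeta_k:=\alpha_{k+1}(P_{k+1}-P_k)/\wh P_k$. Then
\[
\rho_k=1+\tau G_k+\zeta_k,\qquad \zeta_0=\alpha_1\tau G_0,\qquad
\zeta_{k+1}=\alpha_{k+2}\big(\tau G_{k+1}+\zeta_k/\rho_k\big).
\]
Replacing $\rho_k$ by $1$ in the last recurrence gives the sequence $\zeta'_k:=\tau\sum_{j\le k}\Pi_{j,k+1}G_j$. Put $\Lambda_k:=\tau G_k+\zeta'_k$. Since $\alpha/\nu^2=1-1/A$, we have $\Pi_{j,k+1}s_j^n\le(1-1/A)^{k+1-j}s_k^n$ for $n=1,2$. Consequently,
\begin{equation}\label{eq:Lambda}
\tau s_k\le\im\Lambda_k\le As_k,\qquad
\tau Ks_k^2\le-\re\Lambda_k\le AKs_k^2,\qquad
|\Lambda_k|,|\zeta'_k|\le2As_k .
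\end{equation}

We show by induction that $\wh P_k\neq0$ and $|\zeta_k-\zeta'_k|\le18A^3s_k^2$. This is clear for $k=0$. If it holds for $k$, then \eqref{eq:Lambda} and $s_k\le1/K$ give $|\zeta_k|,|\rho_k-1|\le3As_k\le1/2$. Hence $\wh P_{k+1}\ne0$ and $|\zeta_k/\rho_k-\zeta_k|\le18A^2s_k^2$. It follows that
\[
|\zeta_{k+1}-\zeta'_{k+1}|\le18\alpha(A^3+A^2)s_k^2\le18(1-1/A)(A^3+A^2)s_{k+1}^2\le18A^3s_{k+1}^2 ,
\]
which completes the induction.

For $|\rho-1|\le1/2$ we have $|\log\rho-(\rho-1)|\le|\rho-1|^2$. Therefore
\[
|\log\rho_k-\Lambda_k|\le27A^3s_k^2=\tau Ks_k^2/2\le\tau s_k/2 .
\]
Together with \eqref{eq:Lambda} and $2A\le K/27$, this gives (b) and
\begin{equation}\label{eq:decay}
27A^3s_k^2\le-\log|\rho_k|\le K^2s_k^2/27 .
\end{equation}
Summing \eqref{eq:decay} gives (a).

For (c), let $n=l-j$. If $2Ans\le1$, then the argument of $\wh P_l/\wh P_j$ lies in $[\tau s/2,1]$. The distance of this ratio from $1$ is then at least $\sin(\tau s/2)\ge\tau s/4$. If $2Ans>1$, then \eqref{eq:decay} gives $|\wh P_l/\wh P_j|\le e^{-s}$, and the distance is at least $1-e^{-s}\ge s/2$.
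\end{proof}

\end{document}
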